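# STRONG MESH INDEPENDENCE OF A RELAXED PRIMAL-DUAL ACTIVE-SET METHOD FOR MIXED CONTROL-STATE CONSTRAINED ELLIPTIC CONTROL PROBLEMS IN UP TO THREE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

For linear-quadratic elliptic control problems with mixed control-state constraints, the primal-dual active-set method is known to attain any prescribed linear rate independently of the mesh. That result is local and requires fine meshes and strict complementarity. We prove the strong mesh-independence principle for a relaxed method, in which the characteristic functions of the active sets are replaced by ramps of width proportional to the residual. Let the space dimension be at most three, let the bounds lie in $L^q$ with $q>4$, and let the method be safeguarded by projected gradient steps. Then, in all iterations, the distance between discrete and continuous iterates is at most a constant multiple of the consistency error plus the initial distance. The iteration counts differ by at most one for every tolerance above this level. This holds for every mesh of a uniformly stable discretization and every starting point, without strict complementarity, and the convergence is superlinear.

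For the unmodified method the principle can fail, even under strict complementarity. We prove that it holds asymptotically, in any dimension, for all but countably many shifts of the bounds in a suitable direction, provided that the method starts at the unconstrained minimizer and converges in function space.

2020 *Mathematics subject classification*: primary 49M15; secondary 65K15, 90C33.

*Keywords and phrases*: active-set strategy, mesh independence, mixed control-state constraints, semismooth Newton methods, strict complementarity.

## 1. Introduction

We consider the optimal control problem

$$
\left.\begin{array}{ll}
\text{minimize} & J(y,u):=\dfrac12\|y-y_d\|^2+\dfrac\alpha2\|u\|^2\\[4pt]
\text{over} & (y,u)\in H_0^1(\Omega)\times L^2(\Omega),\\
\text{subject to} & Ay=u+f \quad\text{in }\Omega,\\
& a\le cu+y\le b\quad\text{a.e. in }\Omega.
\end{array}\right\}\tag{1.1}
$$

Here $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain and $A:H_0^1\to H^{-1}$ is a bounded and coercive second-order elliptic operator. The data are $y_d\in L^2$, $f\in H^{-1}$, $\alpha>0$, $c\in L^\infty$ with $c\ge\epsilon_c>0$, and $a,b\in L^q$ with $a\le b$. The exponent $q\in(2,\infty)$ is such that $H_0^1$ embeds compactly into $L^q$. For $n\le3$ this admits every $q\in(4,6)$. We write $\|\cdot\|$ for the norm of $L^2$ and $\|\cdot\|_q$ for that of $L^q$. Problem (1.1) arises from the Lavrentiev regularization of state constraints [12].

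For smooth equations, Newton's method obeys the *strong mesh-independence principle* of Allgower, Böhmer, Potra and Rheinboldt [1]; see also [16]. The discrete iterates follow the continuous ones up to the consistency error, and the numbers of steps needed to reach a tolerance differ by at most one on fine meshes. Alt [2] and Dontchev, Hager and Veliov [4] obtained results of this kind for generalized equations. There, each Newton step is itself a variational inequality, which in our case would be (1.1).

Less is known for the primal-dual active-set method, a semismooth Newton method that solves one linear system per step [9]. Following Hintermüller and Ulbrich [11], Hintermüller [8, Theorem 4.4] proved the following for (1.1). Suppose that the discretization is consistent and that strict complementarity holds. Then for each $\theta\in(0,1)$ there are a radius and a mesh size $\bar h$ such that, for $h\le\bar h$, the continuous and discrete errors decrease by the factor $\theta$ in each step once they lie within that radius.

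Semilinear problems are treated in [10]. Ulbrich [14, Chapter 6] obtained a mesh-independent order of convergence under a quantitative form of strict complementarity. These theorems bound the two convergence rates, but do not compare the two sequences. Strong mesh independence is observed numerically in [8, Section 5.2], where it is noted that the theory does not cover it. More recently, Wachsmuth [15] proved global and superlinear convergence of a damped method in function space without strict complementarity. Papadopoulos and Hintermüller [13] studied problem classes in which the iteration counts grow under refinement. We are not aware of a proof of the strong principle for active-set methods.

The obstruction is that the active sets depend discontinuously on the iterate. We remove it by replacing their characteristic functions by ramps of width $\eta$ times the residual, where $\eta>0$ is arbitrary. The value $\eta=0$ gives the classical method. For $q>4$ we show that the relaxed step is Lipschitz continuous, with a constant that tends to zero at the solution. Moreover, this constant is large on only boundedly many error scales, however degenerate the solution may be. For a safeguarded version of the method, our main result (Theorem 4.5) then gives

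$$
\sup_{k\ge0}\|w_h^k-w^k\|\le C\big(\delta_h+\|w_h^0-w^0\|\big).
$$

Here $w$ is a transformed control and $\delta_h$ is the consistency error. The constant $C$ does not depend on the mesh, on the starting points or on $y_d,f,a,b$. The iteration counts differ by at most one for all tolerances above the right-hand side. Without the safeguard, a local version holds along every convergent sequence (Theorem 4.7).

For the classical method we obtain three results, none of which needs $q>4$.

- Without strict complementarity, the estimate of [8] remains true up to a term of order $\delta_h$, which cannot be omitted (Theorem 5.1 and Example 2).
- The strong principle holds as $h\to0$, without a rate, for all but countably many shifts of the bounds in a suitable direction. Here the method must start at the unconstrained minimizer and converge in function space (Corollary 5.4).
- Under the hypotheses of [8] alone, the strong principle is false (Example 1).

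Several ingredients are borrowed. Tying a smoothing or identification parameter to the residual is familiar from [3, 5], and fractional active sets occur in [7]. Safeguarding Newton steps by first-order steps is standard. Lemma 3.2(ii) refines the splitting argument of [8, 11].

Section 2 reformulates (1.1), and Section 3 introduces the algorithms. Section 4 proves the strong principle for the relaxed method. Section 5 treats the classical method, and Section 6 contains the counterexamples.

## 2. First-order optimality system

As in [8, 12] we pass to a problem with box constraints, here with an additional scaling. Put

$$
S=(A+c^{-1})^{-1},\qquad w=\sqrt\alpha\,c^{-1}(cu+y),\qquad \varphi=\sqrt\alpha\,c^{-1}a,\qquad \psi=\sqrt\alpha\,c^{-1}b .
$$

The state equation gives

$$
y=S(\alpha^{-1/2}w+f),\qquad u=\alpha^{-1/2}w-c^{-1}y. \tag{2.1}
$$

Up to a constant in the objective, (1.1) becomes

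$$
\text{minimize}\quad \tfrac12(w-Kw,w)-(g,w)\quad\text{subject to}\quad\varphi\le w\le\psi, \tag{2.2}
$$

where

$$
\begin{aligned}
K&=c^{-1}S+S^*c^{-1}-S^*(\alpha^{-1}+c^{-2})S,\\
g&=\alpha^{-1/2}S^*(y_d-Sf)+\sqrt\alpha\,(\mathrm{id}-S^*c^{-1})c^{-1}Sf .
\end{aligned}\tag{2.3}
$$

The operator $K$ is compact and self-adjoint on $L^2$, and

$$
\mathrm{id}-K=\alpha^{-1}S^*S+(\mathrm{id}-c^{-1}S)^*(\mathrm{id}-c^{-1}S),\qquad (\mathrm{id}-c^{-1}S)^{-1}=\mathrm{id}+c^{-1}A^{-1}.
$$

Hence distances in $w$ and in $u$ are equivalent, and there are constants $0<m<1<M$ such that

$$
m\,\mathrm{id}\le \mathrm{id}-K\le M\,\mathrm{id},\qquad \|K\|_{L^2\to L^q}\le M,\qquad g,\varphi,\psi\in L^q,\qquad\varphi\le\psi. \tag{2.4}
$$

The constants $m$ and $M$ do not depend on $y_d,f,a,b$.

Let $P$ be the pointwise projection onto $[\varphi,\psi]$. The unique solution $\bar w$ of (2.2) is characterized by $\bar w=P(K\bar w+g)$. We introduce the switching functions

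$$
s_a(w)=\varphi-Kw-g,\qquad s_b(w)=Kw+g-\psi,\qquad \zeta_i=s_i(\bar w),\quad i\in\{a,b\}.
$$

With $s^+=\max(0,s)$, the optimality condition reads

$$
\bar w=K\bar w+g+\zeta_a^+-\zeta_b^+. \tag{2.5}
$$

To relate this to the primal-dual variables, define $(p,\lambda)$ for given $w$ by

$$
A^*p+\lambda+y=y_d,\qquad \alpha u-p+c\lambda=0. \tag{2.6}
$$

The gradient of the objective in (2.2) is $-c\lambda/\sqrt\alpha$. With $\sigma=\alpha c^{-2}$ we therefore have

$$
Kw+g=\frac{c}{\sqrt\alpha}\big(\lambda+\sigma(cu+y)\big)=\frac{\sqrt\alpha}{c}\Big(\frac c\alpha\,p+y\Big). \tag{2.7}
$$

Thus $\{s_a(w)>0\}$ and $\{s_b(w)>0\}$ are the active sets of [8]. *Strict complementarity* means that $\zeta_a\neq0$ and $\zeta_b\ne0$ almost everywhere. We do not assume it.

Finally, define the projected gradient map, the residual and the error by

$$
G(w)=P\big(w-M^{-1}(w-Kw-g)\big),\qquad r(w)=\|w-G(w)\|,\qquad e(w)=\|w-\bar w\|.
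$$

By (2.4), $G$ is a contraction with constant $\kappa=1-m/M$. Its fixed point is $\bar w$, so

$$
(1-\kappa)e(w)\le r(w)\le2e(w). \tag{2.8}
$$

## 3. Primal-dual active-set method

Fix $\eta\ge0$. From now on $C$ denotes constants that depend only on $m,M,q,|\Omega|$ and $\eta$. The estimates of this section use only (2.4) and the self-adjointness of $K$.

For $\rho>0$ let $\Theta_\rho(s)=\min(1,s^+/\rho)$, and let $\Theta_0$ be the characteristic function of $(0,\infty)$. If $\max(\rho,\rho')>0$, then

$$
|\Theta_\rho(s)-\Theta_{\rho'}(s')|\le\frac{|s-s'|+|\rho-\rho'|}{\max(\rho,\rho')}. \tag{3.1}
$$

Indeed, for $\rho'\ge\rho$ the function $\Theta_{\rho'}$ has Lipschitz constant $1/\rho'$, and $|\Theta_\rho-\Theta_{\rho'}|\le1-\rho/\rho'$.

Given $w\in L^2$, define the weights

$$
\rho=\eta\,r(w),\qquad \chi_i=\Theta_\rho(s_i(w)),\qquad d=1-\chi_a-\chi_b. \tag{3.2}
$$

Since $s_a+s_b\le0$, we have $0\le d\le1$. The *active-set step* $N(w)$ is the solution $v$ of the linear equation

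$$
v=Q(v),\qquad Q(v):=d(Kv+g)+\chi_a\varphi+\chi_b\psi=Kv+g+\chi_as_a(v)-\chi_bs_b(v). \tag{3.3}
$$

In the original variables, (3.3) consists of the state equation, (2.6) and

$$
d\,\lambda=\sigma\chi_a(cu+y-a)+\sigma\chi_b(cu+y-b).
$$

**ALGORITHM 1** (Relaxed primal-dual active-set method).

(i) Choose $w^0\in L^2$ and set $k=0$.

(ii) Compute the weights (3.2) at $w^k$ and solve (3.3) for $w^{k+1}=N(w^k)$.

(iii) Increase $k$ by one and return to (ii).

For $\eta=0$ this is [8, Algorithm 2], which we call the *classical method*. To define the safeguard, let $\beta=\kappa(1-\kappa)/4$ and

$$
\mu(w)=\Theta_{\beta r(w)}\big(r(N(w))-\beta r(w)\big),\qquad \Phi(w)=(1-\mu(w))N(w)+\mu(w)G(w).
$$

Thus the active-set step is accepted unchanged whenever it reduces the residual by the factor $\beta$.

**ALGORITHM 2** (Safeguarded method). Proceed as in Algorithm 1, but set $w^{k+1}=\Phi(w^k)$.

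We first show that the step is well defined.

**LEMMA 3.1.** *For all measurable $\chi_a,\chi_b\ge0$ with $\chi_a+\chi_b\le1$, equation (3.3) has a unique solution $\hat w\in L^2$. It satisfies $\|\hat w-v\|\le C\|Q(v)-v\|$ for every $v\in L^2$.*

PROOF. We have

$$
H:=\mathrm{id}-d^{1/2}Kd^{1/2}=(1-d)\,\mathrm{id}+d^{1/2}(\mathrm{id}-K)d^{1/2}\ge m\,\mathrm{id}.
$$

Hence $\mathrm{id}-dK$ has the inverse $\mathrm{id}+d^{1/2}H^{-1}d^{1/2}K$, whose norm is at most $1+M/m$. Finally, $(\mathrm{id}-dK)(\hat w-v)=Q(v)-v$. □

The next quantity measures how much of the switching functions lies at the scale $t$. Put $\nu=2q/(q-2)$ if $q>4$ and $\nu=2$ otherwise. Then $2\le\nu<q$, so $\gamma:=1/\nu-1/q>0$. Set $\omega(0)=0$ and, for $t>0$,

$$
V(t,\Lambda)=\sum_{i\in\{a,b\}}\big|\{t/\Lambda<|\zeta_i|\le\Lambda t\}\big|,\qquad
\omega(t)=\inf_{\Lambda\ge1}\Big[\Lambda^{-1}+\big(\Lambda^{-q}+V(t,\Lambda)\big)^\gamma\Big].
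$$

The sets $\{\zeta_i=0\}$ do not contribute to $V$. The function $\omega$ need not be monotone.

**LEMMA 3.2.** (i) *We have $\omega\le2$, and $\omega(t)\to0$ as $t\to0$.*

(ii) *If $t>0$, $L\ge1$ and $\|v\|_q\le Lt$, then*

$$
\big\|\zeta_i\,1_{\{|\zeta_i|\le|v|\}}\big\|_\nu\le CL^{1+q\gamma}\,\omega(t)\,t.
$$

(iii) *For each $\epsilon>0$ there is a number $J$, depending only on $\epsilon,\kappa,q,|\Omega|$, with the following property. If $0\le t_{k+1}\le\kappa t_k$ for all $k$, then $\omega(t_k)>\epsilon$ for at most $J$ indices $k$.*

PROOF. (i) For the bound, take $\Lambda=1$. For fixed $\Lambda$ we have $V(t,\Lambda)\le\sum_i|\{0<|\zeta_i|\le\Lambda t\}|\to0$ as $t\to0$. Now let $\Lambda\to\infty$.

(ii) Fix $\Lambda\ge1$. The part of $\{|\zeta_i|\le|v|\}$ where $|\zeta_i|\le t/\Lambda$ contributes at most $|\Omega|^{1/\nu}t/\Lambda$. The remaining part is contained in

$$
\{t/\Lambda<|\zeta_i|\le\Lambda t\}\cup\{|v|>\Lambda t\}.
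$$

By Chebyshev's inequality, this set has measure at most $V(t,\Lambda)+L^q\Lambda^{-q}$. Using $|\zeta_i|\le|v|$ and Hölder's inequality, we bound the contribution of the remaining part by $Lt\,(V(t,\Lambda)+L^q\Lambda^{-q})^\gamma$. Take the infimum over $\Lambda$.

(iii) Choose $\Lambda\ge1$ with $\Lambda^{-1}+(2\Lambda^{-q})^\gamma\le\epsilon$. Then $\omega(t_k)>\epsilon$ implies $V(t_k,\Lambda)>\Lambda^{-q}$. For fixed $i$, a point of $\Omega$ lies in $\{t_k/\Lambda<|\zeta_i|\le\Lambda t_k\}$ for at most $1+2\log\Lambda/|\log\kappa|$ indices $k$. Therefore

$$
\sum_kV(t_k,\Lambda)\le2|\Omega|\big(1+2\log\Lambda/|\log\kappa|\big).
$$

We may take for $J$ the right-hand side multiplied by $\Lambda^q$. □

**PROPOSITION 3.3.** *For all $w\in L^2$ and all $t\ge e(w)$,*

$$
e(N(w))\le C\omega(t)\,t. \tag{3.4}
$$

*Moreover,*

$$
e(\Phi(w))\le\kappa\,e(w),\qquad e(\Phi(w))\le C\,e(N(w)), \tag{3.5}
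$$

$$
\mu(w)>0\quad\Longrightarrow\quad e(w)\le C\,e(N(w)). \tag{3.6}
$$

*In particular, Algorithm 1 converges locally superlinearly, and Algorithm 2 converges superlinearly from every starting point.*

PROOF. By (2.5),

$$
Q(\bar w)-\bar w=(\chi_a\zeta_a-\zeta_a^+)-(\chi_b\zeta_b-\zeta_b^+).
$$

If $w=\bar w$, then $\rho=0$ and this expression vanishes. In that case $N(w)=\Phi(w)=\bar w$ and $\mu(w)=0$.

Now let $w\ne\bar w$ and put $v=\rho+|K(w-\bar w)|$, so that $\|v\|_q\le Ct$. Where $|\zeta_i|>v$, the function $s_i(w)$ has the sign of $\zeta_i$ and modulus greater than $\rho$. There $\chi_i\zeta_i=\zeta_i^+$. Thus

$$
|\chi_i\zeta_i-\zeta_i^+|\le|\zeta_i|\,1_{\{|\zeta_i|\le v\}},
$$

and (3.4) follows from Lemmas 3.1 and 3.2(ii).

If $\mu(w)<1$, then $r(N(w))<2\beta r(w)$, and (2.8) gives $e(N(w))\le\kappa e(w)$. As $e(G(w))\le\kappa e(w)$, the first inequality in (3.5) follows.

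If $\mu(w)>0$, then $r(N(w))>\beta r(w)$, and (2.8) gives (3.6). The second inequality in (3.5) is trivial if $\mu(w)=0$. Otherwise it follows from the first one and (3.6). □

## 4. Mesh independence

We regard a discrete problem as a second problem of the form (2.2) on $L^2$. All its quantities carry the index $h$. In particular, $e_h(v)=\|v-\bar w_h\|$.

**ASSUMPTION 1.** *The operator $K_h$ is self-adjoint on $L^2$, and $(K_h,g_h,\varphi_h,\psi_h)$ satisfies (2.4) with the same constants $m,M$ as the continuous problem.*

Section 3 then applies to the discrete problem with the same constants. For $R\ge0$ we define the *consistency error*

$$
\delta_h(R)=R\,\|K-K_h\|_{L^2\to L^q}+\|g-g_h\|_q+\|\varphi-\varphi_h\|_q+\|\psi-\psi_h\|_q.
$$

A family of discrete problems is *consistent* if $\delta_h(1)\to0$ as $h\to0$.

The standard finite element scheme fits this setting. Let $Y_h\subset H_0^1$ be a finite element space, and let $\Pi_h$ be the $L^2$-projection onto the space $U_h$ of piecewise constant functions. Put $(a_h,b_h,c_h)=(\Pi_ha,\Pi_hb,\Pi_hc)$. We minimize $J$ over $Y_h\times U_h$, subject to the Galerkin state equation and $a_h\le c_hu_h+\Pi_hy_h\le b_h$.

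Let $B_h=c_h^{-1}\Pi_h$, and let $S_h$ be the Galerkin solution operator of $A+B_h$. The variable $w_h=\sqrt\alpha(u_h+B_hy_h)$ leads to the bounds $\varphi_h=\sqrt\alpha\,a_h/c_h$ and $\psi_h=\sqrt\alpha\,b_h/c_h$, and to

$$
\begin{aligned}
K_h&=\Pi_h\big(B_hS_h+S_h^*B_h-S_h^*(\alpha^{-1}+B_h^2)S_h\big)\Pi_h,\\
g_h&=\Pi_h\big(\alpha^{-1/2}S_h^*(y_d-S_hf)+\sqrt\alpha\,(\mathrm{id}-S_h^*B_h)B_hS_hf\big).
\end{aligned}
$$

The solution $\bar w_h$ lies in $U_h$. If $w_h^0\in U_h$, then so do all iterates.

**LEMMA 4.1.** *This scheme satisfies Assumption 1 with $m,M$ independent of the mesh and of $y_d,f,a,b$. It is consistent if the spaces $Y_h$ approximate every element of $H_0^1$ as $h\to0$.*

*Suppose in addition that $\Omega$ is a convex polytope, $n\le3$, $q<6$, $A=-\Delta$, $f\in L^2$, the functions $a,b,c$ are Lipschitz, and $Y_h$ consists of linear elements on shape-regular meshes. Then $\delta_h(1)=O(h)$.*

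PROOF. The operator $B_h$ is self-adjoint and nonnegative, so $S_h:H^{-1}\to H_0^1$ is uniformly bounded. The operators $\Pi_h$ and $B_h$ are uniformly bounded on $L^2$ and on $L^q$. This gives the upper bounds in (2.4).

On $U_h^\perp$ we have $K_h=0$. For $w\in U_h$,

$$
(w-K_hw,w)\ge\|(\mathrm{id}-B_hS_h)w\|^2,\qquad(\mathrm{id}-B_hS_h)^{-1}=\mathrm{id}+B_hA_h^{-1},
$$

where $A_h^{-1}$ is the uniformly bounded Galerkin solution operator of $A$. This gives the lower bound.

The self-adjoint operators $\Pi_h-\mathrm{id}$, $B_h-c^{-1}$ and $B_h^2-c^{-2}$ tend to zero strongly on $L^q$. By compactness they tend to zero in norm from $H_0^1$ to $L^q$, and by duality from $L^2$ to $H^{-1}$. By Strang's lemma, $S_h-S$ and $S_h^*-S^*$ tend to zero strongly from $H^{-1}$ to $H_0^1$, and hence in norm from $L^2$ to $H_0^1$. Consistency follows by exchanging one factor at a time. For example,

$$
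\begin{aligned}
B_hS_h\Pi_h-c^{-1}S&=B_hS_h(\Pi_h-\mathrm{id})+B_h(S_h-S)+(B_h-c^{-1})S,\\
\Pi_hS_h^*B_h-S^*c^{-1}&=\Pi_hS_h^*(B_h-c^{-1})+\Pi_h(S_h^*-S^*)c^{-1}+(\Pi_h-\mathrm{id})S^*c^{-1}.
\end{aligned}
$$

Under the additional hypotheses, $S=S^*$ maps $L^2$ into $H^2\subset W^{1,q}$. The three self-adjoint differences above are $O(h)$ from $W^{1,q}$ to $L^q$, from $H_0^1$ to $L^2$, and from $L^2$ to $H^{-1}$. Strang's lemma gives $\|S_h-S\|_{L^2\to H_0^1}=O(h)$. The same decompositions now give the rate. □

We next compare one continuous step with one discrete step. Let Assumption 1 hold, let $w,w_h\in L^2$ be arbitrary, and put

$$
D=\|w_h-w\|,\qquad E=\max\{e(w),e_h(w_h)\},\qquad \delta=\delta_h(R)\quad\text{with }R\ge\|\bar w\|+e(w).
$$

Write $\hat w=N(w)$ and $\hat w_h=N_h(w_h)$. By (3.4), each $v\in\{\bar w,w,\hat w\}$ satisfies $\|v\|\le CR$. For these $v$ and all $v_h\in L^2$, the definitions give

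$$
\|s_{i,h}(v_h)-s_i(v)\|_q+\|G_h(v_h)-G(v)\|+|r_h(v_h)-r(v)|\le C(\|v_h-v\|+\delta). \tag{4.1}
$$

Since $G_h$ is a contraction,

$$
\|\bar w_h-\bar w\|\le(1-\kappa)^{-1}\|G_h(\bar w)-G(\bar w)\|\le C\delta. \tag{4.2}
$$

Now apply Lemma 3.1 to the discrete step with $v=\hat w=Q(\hat w)$. The last expression for $Q$ in (3.3) yields

$$
\|\hat w_h-\hat w\|\le C\|Q_h(\hat w)-Q(\hat w)\|\le C\delta+C\sum_i\|(\chi_{i,h}-\chi_i)\,s_i(\hat w)\|. \tag{4.3}
$$

Estimates (4.1)–(4.3) hold for all $q>2$ and $\eta\ge0$. The relaxation enters in the next lemma, where $\omega$ refers to the continuous problem only.

**LEMMA 4.2.** *Let Assumption 1 hold with $q>4$, and let $\eta>0$. Then*

$$
\|N_h(w_h)-N(w)\|\le C\omega(E)D+C\delta.
$$

PROOF. If $E\le\delta$, then (3.4) for both problems and (4.2) give $\|\hat w_h-\hat w\|\le C\delta$.

Let $E>\delta$. Then $D\le CE$ by (4.2). By (2.8), the width $\rho^*=\max(\rho,\rho_h)$ satisfies

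$$
\eta(1-\kappa)E\le\rho^*\le2\eta E.
$$

Hence (3.1) and (4.1) imply

$$
\|\chi_{i,h}-\chi_i\|_q\le C(D+\delta)/E. \tag{4.4}
$$

Put

$$
v_i=\rho^*+|s_i(w)-\zeta_i|+|s_{i,h}(w_h)-\zeta_i|,\qquad Z_i=\{|\zeta_i|\le v_i\}.
$$

Then $\|v_i\|_q\le CE$ by (4.1). Outside $Z_i$, both $s_i(w)$ and $s_{i,h}(w_h)$ have the sign of $\zeta_i$ and modulus greater than $\rho^*$. So $\chi_{i,h}=\chi_i$ outside $Z_i$.

We have $|s_i(\hat w)|\le|\zeta_i|+|K(\hat w-\bar w)|$. Lemma 3.2(ii) and (3.4), both with $t=E$, therefore give

$$
\|s_i(\hat w)1_{Z_i}\|_\nu\le\|\zeta_i1_{Z_i}\|_\nu+Ce(\hat w)\le C\omega(E)E. \tag{4.5}
$$

Since $q>4$, we have $1/q+1/\nu=1/2$. By Hölder's inequality, (4.4) and (4.5), the sum in (4.3) is at most $C\omega(E)(D+\delta)$. As $\omega\le2$, the claim follows. □

The safeguard preserves this estimate.

**LEMMA 4.3.** *Under the hypotheses of Lemma 4.2,*

$$
\|\Phi_h(w_h)-\Phi(w)\|\le C\omega(E)D+C\delta.
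$$

PROOF. Write $\mu=\mu(w)$ and $\mu_h=\mu_h(w_h)$. For $E\le\delta$ the claim follows from (3.5) and (4.2). For $\mu=\mu_h=0$ it is Lemma 4.2. We may thus assume that $E>\delta$, so that $D\le CE$, and that $\max(\mu,\mu_h)>0$.

By (3.4), Lemma 4.2 and (4.2),

$$
e(\hat w)+e_h(\hat w_h)\le C(\omega(E)E+\delta). \tag{4.6}
$$

By (3.6), the smaller of $e(w)$ and $e_h(w_h)$ obeys a bound of the same form. These two numbers differ by at most $D+C\delta$. Hence, for a constant $C_1$ of the same type as $C$,

$$
E\le C_1\big(\omega(E)E+D+\delta\big).
$$

(1) Suppose that $C_1\omega(E)\le1/2$. Then $E\le2C_1(D+\delta)$. By (3.5), (4.2) and (4.6),

$$
\|\Phi_h(w_h)-\Phi(w)\|\le C\big(e(\hat w)+e_h(\hat w_h)+\delta\big)\le C\omega(E)D+C\delta.
$$

(2) Suppose that $C_1\omega(E)>1/2$. It then suffices to prove the bound $C(D+\delta)$. We have

$$
\Phi_h(w_h)-\Phi(w)=(1-\mu_h)(\hat w_h-\hat w)+\mu_h\big(G_h(w_h)-G(w)\big)+(\mu_h-\mu)\big(G(w)-\hat w\big).
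$$

The first two terms are bounded by $C(D+\delta)$, by Lemma 4.2 and (4.1). For the third, we have $\|G(w)-\hat w\|\le CE$. Moreover, (3.1), (4.1), Lemma 4.2 and (2.8) give

$$
|\mu_h-\mu|\le\frac{|r_h(\hat w_h)-r(\hat w)|+2\beta|r_h(w_h)-r(w)|}{\beta\max\{r(w),r_h(w_h)\}}\le C\,\frac{D+\delta}{E}.
$$

This proves the claim. □

For a continuous sequence $\{w^k\}$, a discrete sequence $\{w_h^k\}$ and $\tau>0$, define the iteration counts

$$
k(\tau)=\inf\{k:e(w^k)\le\tau\},\qquad k_h(\tau)=\inf\{k:e_h(w_h^k)\le\tau\}.
$$

The following argument is the usual one for passing from iterates to counts; compare [1].

**LEMMA 4.4.** *Let $\theta\in(0,1)$ and $w^k\to\bar w$. Suppose that $|e(w^k)-e_h(w_h^k)|\le(1-\theta)\tau$ for all $k$, and that $e(w^{k+1})\le\theta e(w^k)$ whenever $e(w^k)\le2\tau$. Then $|k_h(\tau)-k(\tau)|\le1$.*

PROOF. If $e(w^k)\le\tau$, then $e_h(w_h^{k+1})\le\theta\tau+(1-\theta)\tau=\tau$. If $e_h(w_h^k)\le\tau$, then $e(w^k)\le(2-\theta)\tau$, and so $e(w^{k+1})\le\theta(2-\theta)\tau\le\tau$. □

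We can now prove the main result.

**THEOREM 4.5** (Strong mesh independence). *Let Assumption 1 hold with $q>4$, and let $\eta>0$. Let $\{w^k\}$ and $\{w_h^k\}$ be generated by Algorithm 2 from arbitrary $w^0,w_h^0\in L^2$, and put $\delta_h=\delta_h(\|\bar w\|+e(w^0))$. Then the following assertions hold for every $\theta\in(0,1)$.*

(i) *For all $k\ge0$,*

$$
\|w_h^k-w^k\|\le C\delta_h+C_\theta\,\theta^k\|w_h^0-w^0\|.
$$

(ii) *For every $\tau>0$ with $\tau\ge C(\delta_h+\|w_h^0-w^0\|)$,*

$$
|k_h(\tau)-k(\tau)|\le1.
$$

(iii) *For all but at most $J_\theta$ indices $k$, both iterations take the full active-set step, and*

$$
\|w^{k+1}-\bar w\|\le\theta\|w^k-\bar w\|,\qquad\|w_h^{k+1}-\bar w_h\|\le\theta\|w_h^k-\bar w_h\|.
$$

*The constant $C$ depends only on $m,M,q,|\Omega|,\eta$. The constants $C_\theta$ and $J_\theta$ depend only on these numbers and on $\theta$.*

PROOF. Put $D_k=\|w_h^k-w^k\|$ and $E_k=\max\{e(w^k),e_h(w_h^k)\}$. By (3.5), $E_{k+1}\le\kappa E_k$ and $e(w^k)\le e(w^0)$. Lemma 4.3 therefore applies in every step with the same $\delta_h$. With a constant $C_2\ge1$ it gives

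$$
D_{k+1}\le L_kD_k+C_2\delta_h,\qquad L_k=C_2\,\omega(E_k)\le2C_2.
$$

By Lemma 3.2(iii) with $\epsilon=\theta/C_2$, at most $J$ of the numbers $L_k$ exceed $\theta$. Hence every product of $l$ consecutive factors $L_k$ is at most $C_\theta\theta^l$, where $C_\theta=(2C_2/\theta)^J$. We iterate the recursion, using this bound with the given $\theta$ for the initial term and with $\theta=1/2$ for the others. This gives

$$
D_k\le C_\theta\theta^kD_0+C_2C_{1/2}\,\delta_h\sum_{l\ge0}2^{-l},
$$

which is (i).

By (i) with $\theta=1/2$ and (4.2), we have $|e(w^k)-e_h(w_h^k)|\le C(\delta_h+D_0)$ for all $k$. Assertion (ii) follows from (3.5) and Lemma 4.4 with $\theta=\kappa$.

For (iii), estimates (3.4)–(3.6) provide an $\epsilon>0$, depending only on $\theta$ and $C$, such that $\omega(e(w^k))\le\epsilon$ implies $\mu(w^k)=0$ and $e(w^{k+1})\le\theta e(w^k)$. Lemma 3.2(iii) with $t_k=e(w^k)$ bounds the number of the remaining indices. The same argument applies to the discrete problem with its own function $\omega_h$, because the bound in Lemma 3.2(iii) does not depend on the switching functions. □

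**COROLLARY 4.6.** *Let all hypotheses of Lemma 4.1 hold with $q=5$, and let $\eta>0$. Start Algorithm 2 at the respective unconstrained minimizers. Then there is a constant $C^*$, independent of $h$, such that*

$$
\sup_{k\ge0}\big(\|u_h^k-u^k\|+\|y_h^k-y^k\|_{H_0^1}\big)\le C^*h,\qquad|k_h(\tau)-k(\tau)|\le1\quad\text{for all }\tau\ge C^*h.
$$

PROOF. The starting points satisfy

$$
(\mathrm{id}-K_h)(w_h^0-w^0)=g_h-g+(K_h-K)w^0, \tag{4.7}
$$

so $\|w_h^0-w^0\|=O(h)$. Apply Theorem 4.5. Then use (2.1), its discrete analogue, the boundedness of $\{w^k\}$ and the estimates in the proof of Lemma 4.1. □

Without the safeguard we obtain a local result.

**THEOREM 4.7.** *Let Assumption 1 hold with $q>4$, and let $\eta>0$. Let $\{w^k\}$ and $\{w_h^k\}$ be generated by Algorithm 1, and suppose that $w^k\to\bar w$. Put*

$$
\varepsilon_h=\delta_h\Big(\|\bar w\|+\sup_ke(w^k)\Big)+\|w_h^0-w^0\|.
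$$

*There are $C^*,\tau_0>0$, independent of the discrete problem and of $w_h^0$, with the following property. If $C^*\varepsilon_h\le\tau_0$, then $\sup_k\|w_h^k-w^k\|\le C^*\varepsilon_h$, and $|k_h(\tau)-k(\tau)|\le1$ for all positive $\tau\in[C^*\varepsilon_h,\tau_0]$.*

PROOF. Define $D_k$ and $E_k$ as before. Let $C_3$ bound the constants in (3.4), (4.2) and Lemma 4.2. Choose $t_0>0$ such that $C_3\omega\le1/2$ on $[0,t_0]$. Then choose $k_0$ such that $e(w^k)\le t_0/2$ for $k\ge k_0$.

Since $\omega\le2$, Lemma 4.2 gives a constant $C'\ge2C_3$, depending only on $k_0$ and $C_3$, such that $D_k\le C'\varepsilon_h$ for $k\le k_0$. Assume that $(C'+C_3)\varepsilon_h\le t_0/2$. If $D_k\le C'\varepsilon_h$ for some $k\ge k_0$, then $E_k\le t_0$, and so

$$
D_{k+1}\le\tfrac12D_k+C_3\varepsilon_h\le C'\varepsilon_h.
$$

By induction the bound holds for all $k$. Take $C^*=2(C'+C_3)$ and $\tau_0=t_0/2$, and apply Lemma 4.4 with $\theta=1/2$. □

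**REMARK 1.** The relaxation retains finite termination on each mesh. If $w_h\in U_h$ is close enough to $\bar w_h$, then $\rho_h+|K_h(w_h-\bar w_h)|$ is smaller than every nonzero value of $|\zeta_{i,h}|$. The proof of Proposition 3.3 then gives $N_h(w_h)=\Phi_h(w_h)=\bar w_h$.

## 5. The classical method

In this section we consider Algorithm 1 with $\eta=0$. We require only $q>2$, so the dimension is arbitrary. The family of discrete problems is assumed to be consistent and to satisfy Assumption 1.

**5.1. Convergence rates without strict complementarity.** Let $V_0=|\{\zeta_a=0\}|+|\{\zeta_b=0\}|$.

**THEOREM 5.1.** *Let $\theta\in(0,1)$ and $\delta_h=\delta_h(\|\bar w\|)$.*

(i) *There is $t_0>0$, independent of $h$, such that*

$$
e_h(N_h(w_h))\le\theta\,e_h(w_h)+C\delta_h\qquad\text{whenever }e_h(w_h)+\delta_h\le t_0.
$$

(ii) *If $\theta>CV_0^\gamma$, with $C$ from (3.4), then there are $t_1,\bar h>0$ such that $e_h(N_h(w_h))\le\theta\,e_h(w_h)$ whenever $h\le\bar h$ and $e_h(w_h)\le t_1$.*

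PROOF. (i) Let $t=e_h(w_h)+\delta_h$, which we may assume to be positive. By (4.1) and (4.2), the function $v_i=|s_{i,h}(w_h)-\zeta_i|$ satisfies $\|v_i\|_q\le Ct$. Further,

$$
|\chi_{i,h}\zeta_i-\zeta_i^+|\le|\zeta_i|\,1_{\{|\zeta_i|\le v_i\}}.
$$

Apply Lemma 3.1 to the discrete step with $v=\bar w$. Together with (2.5) and Lemma 3.2(ii), it gives

$$
\|N_h(w_h)-\bar w\|\le C\delta_h+C\omega(t)t.
$$

Now use (4.2) and Lemma 3.2(i).

(ii) By (4.1) and (4.2), $\zeta_{i,h}\to\zeta_i$ in $L^q$. For fixed $\Lambda$ and $t_1$ it follows that

$$
\limsup_{h\to0}\ \sup_{t\le t_1}\omega_h(t)\le\Lambda^{-1}+\Big(\Lambda^{-q}+\sum_i|\{|\zeta_i|\le2\Lambda t_1\}|\Big)^\gamma.
$$

The right-hand side is arbitrarily close to $V_0^\gamma$ if first $\Lambda$ is chosen large and then $t_1$ small. Apply (3.4) to the discrete problem. □

For $V_0=0$, part (ii) recovers the discrete estimate of [8, Theorem 4.4]. As in [8], the proof uses the difference $K-K_h$ only through $(K-K_h)\bar w$.

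**5.2. Strong mesh independence.** We say that $w$ has a *tie* if $s_a(w)$ or $s_b(w)$ vanishes on a set of positive measure.

**PROPOSITION 5.2.** *Suppose that $w^k\to\bar w$, that no iterate $w^k$ has a tie, and that $w_h^0\to w^0$. Then*

$$
\lim_{h\to0}\ \sup_{k\ge0}\|w_h^k-w^k\|=0.
$$

*For each sufficiently small $\tau>0$ we have $|k_h(\tau)-k(\tau)|\le1$ for all $h$ below a threshold depending on $\tau$. For each positive $\tau\notin\{e(w^k):k\ge0\}$ we have $k_h(\tau)=k(\tau)$ for all small $h$.*

PROOF. Suppose that $w_h^k\to w^k$ for some $k$. Then $s_{i,h}(w_h^k)\to s_i(w^k)$ in measure. As there is no tie, $\chi_{i,h}\to\chi_i$ in measure. Dominated convergence in (4.3) gives $w_h^{k+1}\to w^{k+1}$. So we have convergence for each fixed $k$.

Take $t_0$ from Theorem 5.1(i) with $\theta=1/2$, and let $0<\epsilon<t_0/3$. Choose $k_0$ such that $e(w^k)\le\epsilon$ for $k\ge k_0$. For small $h$ we have $e_h(w_h^{k_0})\le2\epsilon$, and Theorem 5.1(i) propagates this bound to all $k\ge k_0$. With (4.2) we obtain

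$$
\limsup_{h\to0}\ \sup_k\|w_h^k-w^k\|\le3\epsilon.
$$

This proves uniform convergence. The first assertion on the counts follows from (3.4) and Lemma 4.4. The second follows from $e_h(w_h^k)\to e(w^k)$ for $k\le k(\tau)$. □

It remains to exclude ties without knowing the iterates. Call $w$ an *active-set point* if it solves (3.3) with $\chi_a,\chi_b$ the characteristic functions of two disjoint measurable sets. The solution $\bar w$, the unconstrained minimizer and all iterates $w^k$ with $k\ge1$ are active-set points. We call the problem *tie-free* if no active-set point has a tie.

**THEOREM 5.3.** (i) *There is a residual set of functions $\xi\in C(\bar\Omega)$, depending only on $A,c,\alpha$, with the following property. For all $y_d,f,a,b$, the problem with bounds $a+t\xi$ and $b+t\xi$ is tie-free for all but countably many $t\in\mathbb R$.*

(ii) *If $A=-\Delta$ and $c$ is constant, then $\xi\equiv1$ has this property.*

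(iii) *Let $A=-\Delta$, let $c$ be constant, and let $y_d,f\in H^2_{\rm loc}$ and $a,b\in H^4_{\rm loc}$. The problem is tie-free if, for all $b_1,b_2\in\{a,b\}$, the function*

$$
\Gamma=(\mathrm{id}+cA)\big[c^2y_d+\alpha cf+2\alpha b_2-\alpha(\mathrm{id}+cA)b_1\big]-(c^2+\alpha)(b_2+cf)
$$

*is nonzero almost everywhere.*

PROOF. (i) For $j\in\mathbb N$, the set $\mathcal K_j=\{cKw:\|w\|\le j\}$ is compact in $L^2$. Let $X_j$ consist of those $\xi\in C(\bar\Omega)$ that coincide with some $v\in\mathcal K_j$ on a set of measure at least $1/j$. The measure of the zero set of a function is upper semicontinuous under $L^2$-convergence. Hence $X_j$ is closed.

We claim that $X_j$ has empty interior. Otherwise there are $\xi$ and $\epsilon>0$ such that $\xi+\epsilon\sin(lx_1)\in X_j$ for all $l\in\mathbb N$. Along a subsequence, the associated functions $v_l\in\mathcal K_j$ converge in $L^2$ to some $v$. Let $F_L(s)=(1-L|s|)^+$. Periodic averaging gives

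$$
\frac1j\le\lim_l\int_\Omega F_L\big(\xi+\epsilon\sin(lx_1)-v_l\big)\,dx=\int_\Omega\frac1{2\pi}\int_0^{2\pi}F_L(\xi-v+\epsilon\sin s)\,ds\,dx.
$$

The right-hand side tends to zero as $L\to\infty$, which is a contradiction. Thus the complement of $\bigcup_jX_j$ is residual.

Let $\xi$ lie in this complement. Shifting the bounds changes neither $K$ nor $g$. Suppose that $w$ and $w'$ have ties with the same index $i$, for shifts $t\ne t'$, on sets $T$ and $T'$. On $T\cap T'$ we then have

$$
cK(w-w')=\sqrt\alpha\,(t-t')\,\xi.
$$

Hence $|T\cap T'|=0$. As $\Omega$ contains at most countably many essentially disjoint sets of positive measure, (i) follows.

(iii) We differentiate on a level set, as is customary in proofs of the bang-bang property. If $v\in H^2_{\rm loc}$, then $\Delta v=0$ a.e. on $\{v=0\}$. This follows from two applications of the fact that the gradient of a Sobolev function vanishes a.e. on each of its level sets [6, Lemma 7.7].

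Suppose that an active-set point $w$ has a tie. At almost every point, $w$ equals $Kw+g$, $\varphi$ or $\psi$. By (2.7), there are therefore $b_1,b_2\in\{a,b\}$ and a set $T$ of positive measure such that

$$
\frac c\alpha\,p+y=b_1,\qquad cu+y=b_2\qquad\text{on }T. \tag{5.1}
$$

By interior regularity, $y,p\in H^2_{\rm loc}$. The state equation and (2.6) give

$$
Ay=\frac{b_2-y}{c}+f,\qquad Ap=y_d-y-\frac{\alpha}{c^2}(b_1-b_2)\qquad\text{on }T.
$$

Applying $A$ to the first equation in (5.1), we find

$$
(c^2+\alpha)y=c^2y_d+\alpha cf+2\alpha b_2-\alpha(\mathrm{id}+cA)b_1\qquad\text{a.e. on }T.
$$

Now apply $\mathrm{id}+cA$ and use that $(\mathrm{id}+cA)y=b_2+cf$ on $T$. This gives $\Gamma=0$ a.e. on $T$, contrary to the hypothesis.

(ii) For arbitrary data, every tie leads to one of the four systems (5.1). Suppose that two shifts $t\ne t'$ lead to systems of the same type, on sets $T$ and $T'$. The differences of the associated functions $y,u,p,\lambda$ satisfy the state equation and (2.6) with $y_d=f=0$. On $T\cap T'$ they satisfy (5.1) with $b_1=b_2=t-t'$.

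These data are smooth, so the computation in (iii) applies to the differences. It gives $0=\Gamma=-c^2(t-t')$ a.e. on $T\cap T'$. Thus $|T\cap T'|=0$, and we conclude as in (i). □

Combining Theorem 5.3 with Proposition 5.2 and (4.7) gives the following result. It concerns the initialization used in the experiments of [8].

**COROLLARY 5.4.** *Let $\xi$ be as in Theorem 5.3(i) or (ii). For all but countably many $t$, the problem with bounds $a+t\xi$ and $b+t\xi$ has the following property. Start the continuous and the discrete classical method at the respective unconstrained minimizers. If the continuous iteration converges to $\bar w$, then all conclusions of Proposition 5.2 hold. Under the hypotheses of Theorem 5.3(iii), no shift is needed.*

## 6. Counterexamples

Let $\Omega=(0,1)$, $A=-d^2/dx^2$, $c=\alpha=1$, $y_d=f=0$ and $a=-1$. Then $g=0$, $\varphi=-1$, $\psi=b$ and $K=2S-2S^2$. The operator $K$ is an isomorphism from $L^2$ onto $H^2\cap H_0^1$, and $\|K\|_{L^2\to L^2}<1$. The kernel of $S$ is

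$$
\mathcal G(x,z)=\frac{\sinh(\min(x,z))\,\sinh(1-\max(x,z))}{\sinh1}.
$$

The monotonicity of the two factors gives $\mathcal G(x,t)\mathcal G(t,z)\le\mathcal G(t,t)\mathcal G(x,z)$. Also,

$$
\int_0^1\mathcal G(t,t)\,dt=\sum_{j\ge1}(1+j^2\pi^2)^{-1}\le\frac16.
$$

So the kernel of $K$ is at least $\frac53\mathcal G$. In particular, $Kv$ is continuous and positive in $\Omega$ whenever $v\ge0$ and $v\neq0$.

We use the scheme of Section 4 with linear elements, except for the choice of $b_h$.

**EXAMPLE 1** (Failure of the strong principle for the classical method). Let $b(x)=(x-\frac12)^2$. Then $\bar w=0$, and strict complementarity holds. Take $\phi\in C_c^\infty(-1,1)$ with $0\le\phi\le1$ and $\phi=1$ on $[-\frac12,\frac12]$. For $0<\ell<\frac12$, define $w^0$ by

$$
(Kw^0)(x)=b(x)\,\phi\big((x-\tfrac12)/\ell\big).
$$

Then $\|w^0\|=O(\ell^{1/2})$, so $w^0$ can be taken arbitrarily close to $\bar w$. Both active sets at $w^0$ are empty. Hence $w^1=\bar w$, and $k(\tau)\le1$ for all $\tau>0$.

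Let $w_h^0=\Pi_hw^0$ and $b_h=\Pi_hb-\epsilon_h$, where

$$
\epsilon_h=\big(h+\|K_hw_h^0-Kw^0\|+\|\Pi_hb-b\|\big)^{1/2}\to0.
$$

For small $h$, this is a consistent family satisfying Assumption 1. By Chebyshev's inequality, the weights at $w_h^0$ satisfy $\chi_{a,h}^0\to0$ in measure on $\Omega$, and $\chi_{b,h}^0\to1$ in measure on $\{|x-\frac12|\le\ell/2\}$.

Take any sequence $h\to0$. We argue by induction on $j$, passing to subsequences. Suppose that $\chi_{a,h}^j\to0$ in measure and that $\chi_{b,h}^j$ converges weakly-$*$ in $L^\infty$ to some $\chi\ne0$. By Lemma 3.1, the iterates $w_h^{j+1}$ are bounded. We may assume that $w_h^{j+1}\rightharpoonup v$, so that $K_hw_h^{j+1}\to Kv$ strongly. Passing to the limit in (3.3) gives

$$
v=(1-\chi)Kv+\chi b.
$$

The Neumann series shows that $v\ge\chi b$. Thus $v\ge0$ and $v\ne0$, and so $Kv$ is continuous and positive. In particular, $Kv>b$ near $x=\frac12$. It follows that $\chi_{a,h}^{j+1}\to0$ in measure, and that $\chi_{b,h}^{j+1}\to1$ in measure near $\frac12$. This closes the induction.

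Since $\bar w_h\to0$ and all these weak limits $v$ are nonzero, we have $\liminf_{h\to0}e_h(w_h^k)>0$ for every $k$. Consequently,

$$
\lim_{\tau\to0}\ \liminf_{h\to0}\ \big(k_h(\tau)-k(\tau)\big)=\infty.
$$

Thus Theorem 4.7 is false for $\eta=0$, even under strict complementarity.

**EXAMPLE 2** (The term $C\delta_h$ in Theorem 5.1(i) cannot be omitted). Let $b=0$ and $b_h=h$, so that $\bar w=\bar w_h=0$. Choose $L>0$ such that $Z=\{L\,K1>1\}$ has positive measure, and let $w_h^0\equiv Lh$. The classical method gives $w_h^1=h$ on $\{L\,K_h1>1\}$. Hence $e_h(w_h^0)\to0$, but

$$
\liminf_{h\to0}\frac{e_h(w_h^1)}{e_h(w_h^0)}\ge\frac{|Z|^{1/2}}{L}>0.
$$

## 7. Conclusions

Relaxing the active sets on the scale of the residual makes the active-set step Lipschitz continuous in the iterate and in the data. For $q>4$, which is available in up to three dimensions, this yields the strong mesh-independence principle without strict complementarity. With the safeguard, the principle holds for all starting points and all uniformly stable discretizations, with uniform constants. For the classical method, ties in the iterates can destroy the principle, but they occur for at most countably many shifts of the bounds in a suitable direction.

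Our constants depend on $\alpha$ and $c$ through $m$ and $M$, and we claim no uniformity as the Lavrentiev parameter tends to zero. We have not obtained a rate in Proposition 5.2, nor an extension of Theorem 4.5 to $q\le4$.
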